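# Unbiased Top-k Lists with WavingSketch's Variance: A Hash-Free Construction and a Matching Lower Bound for Short Hashes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

WavingSketch answers point queries without bias, with variance at most ‖f‖₂²/k when it has k buckets. This guarantee does not cover the list of items that it reports. For persistent items, it also depends on a Bloom filter large enough for a whole window. We determine the cost of putting the guarantee in the list itself, where unlisted items are estimated as zero.

For streams of at most N arrivals, we construct a list of O(k log² N) cells whose estimates are nonnegative, exactly unbiased, and of variance at most ‖f‖₂²/k. It uses no hashing, and it gives the same guarantee for persistence without a Bloom filter. We then prove that Ω(k log² N) cells are necessary for every list algorithm that accesses IDs only through equality tests and a random hash with L values, provided kL ≤ N^(1−γ) for a fixed γ > 0. The lower bound allows unlimited auxiliary counters and a bias of N^(γ/100).

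**KEYWORDS:** data streams, unbiased estimation, persistent items, lower bounds

## 1 INTRODUCTION

### 1.1 Background and Motivation

A top-k algorithm outputs a list of IDs with estimated counts. When lists from several streams are added or subtracted, a missing ID counts as zero. To keep bias from accumulating, one wants the list to be unbiased under this convention.

Unbiased Space Saving (USS) [2] has this property, but its variance is large. Feed it √n copies of an item x, followed by n distinct items. With m cells, every counter ends at ⌊n/m⌋ or more, so the variance for x is at least √n⌊n/m⌋ − n. Here ‖f‖₂² = 2n, so even variance ‖f‖₂² takes Ω(√n) cells.

WavingSketch, by Li et al. [1], reaches variance ‖f‖₂²/k by attaching a signed counter to each of k buckets. Two gaps remain.

1. Its unbiased estimator reads the signed counters. Its reported list, the Heavy Part, has no unbiasedness guarantee, as noted in [1, Section 3.2].
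2. To estimate *persistence*, the number of windows containing an item, the counters must see each item only once per window. The Bloom filter used for this needs space linear in the number of distinct items per window, and its false positives cause bias.

We ask how many cells a list needs in order to be unbiased with WavingSketch's variance.

### 1.2 Our Proposed Approach

Our structure, the **Ladder**, keeps its cells in order of creation. The *mass* of a cell is its estimate multiplied by the number of times it has seen its item. Whenever two neighbours have little mass compared with the newer cells, one of them, chosen at random, takes the mass of both. This preserves every expected estimate, and it disturbs a cell less the more often its item has recurred.

Two logarithms arise. The list must hold cells at every scale of age. The variance contains a harmonic sum over the number of occurrences that a cell has seen. Our lower bound shows that both logarithms are forced on a single input distribution, and that they multiply.

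### 1.3 Contributions

- **Construction (Theorems 5.2 and 5.3).** Given a bound N on the stream length, O(k log² N) cells suffice in the worst case for an unbiased list with Var(f̂ₓ) ≤ Σ_{y≠x} f_y²/k.
- **Persistent items (Section 4.2).** The same holds when f is the vector of persistences. To our knowledge, this is the first ℓ₂ guarantee for persistence in k·polylog(N) space. Earlier ℓ₁ guarantees need order √N space to imply it, even for constant k.
- **Lower bound (Theorem 6.1).** For list algorithms using equality tests and an L-valued random hash, with kL ≤ N^(1−γ), Ω(k log² N) cells are necessary. This class contains USS. It also contains WavingSketch's Heavy Part under any replacement rule and any rule for correcting the reported counts.

The lower bound does not cover longer hashes, or point queries that answer for unlisted items from hashed counters. Our results are asymptotic, and we report no experiments.

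## 2 RELATED WORK

### 2.1 Finding Frequent Items

**Sketch-based algorithms.** Count Sketch [3] gives unbiased point queries with ℓ₂ variance, and Larsen, Pagh and Tětek [4] sharpen its analysis. Cohen, Pagh and Woodruff [5] use such sketches to draw ℓ₂-weighted samples, which give nearly unbiased lists. These methods rely on hashed counters and count every duplicate.

**KV-based algorithms.** USS [2] and estimators based on sample-and-hold [6, 7] give unbiased lists, with variance governed by the stream length. Sampling and then counting is also known to find ℓ_p heavy hitters: see Braverman and Ostrovsky [8] for large p, and Jayaram, Woodruff and Zhou [9] for a range including p = 2. Those results do not provide unbiased lists.

### 2.2 Finding Persistent Items

Small-Space [10] samples (item, window) pairs and then counts the sampled items. On-Off Sketch [11] increments each counter at most once per window. For additive error E, their space bounds scale as ‖f‖₁/E.

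### 2.3 Sources of the Techniques

The Ladder combines several known ideas:

- Counting the occurrences that follow a sampled position is from Alon, Matias and Szegedy [12].
- Our duel is the pivotal step of Deville and Tillé [13], also used in [2, 14].
- The invariant on masses follows exponential histograms [15].
- Handling a duplicate by overwriting its earlier sample is from Chakraborty, Vinodchandran and Meel [16]. Unbiased variants and product-moment analyses appear in [17, 18].

Lower bounds for algorithms that only compare IDs appear in [19]. Summing memory costs over time scales is central to the coin and needle lower bounds [20, 21]. Our proofs use none of these results as a black box.

## 3 THE LADDER ALGORITHM

### 3.1 Data Structure

**Data stream.** The stream is fixed in advance, has at most N ≥ 6 arrivals, and is divided into consecutive windows. We write fₓ for the number of windows containing x. Ordinary frequency is the special case of one arrival per window.

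**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| A_t | set of items in window t |
| fₓ(t) | number of windows up to t that contain x |
| k ≥ 1 | accuracy parameter |
| b | ⌈k(2 ln N + 19)⌉ |
| r, μ | count and mass of a cell |
| vₓ | value μ/r of x's cell, or 0 if there is none |

**Data structure.** The *ladder* is a list of cells ⟨ID, r, μ, flag⟩ in order of creation, where r and μ are positive integers. The *buffer* holds at most b+1 pairs ⟨ID, mass⟩. Both start empty.

In a **duel** between entries of masses μ and μ′, the first wins with probability μ/(μ+μ′), and otherwise the second wins. The winner's mass becomes μ+μ′ and the loser is deleted.

### 3.2 Operations of the Ladder

**Insertion.** When x arrives, there are two cases.

*Case 1:* x is in the ladder. Set its flag.

*Case 2:* x is not in the ladder. Set its buffer mass to 1, overwriting any earlier mass. If the buffer now has b+2 entries, the two lightest duel.

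**End of a window.** Call a window *frozen* if the ladder's total mass exceeded N⁹ at its start. Freezing serves only to make the space bound hold with certainty.

*Step 1 (growth).* Update each flagged cell as follows.

- If the window is not frozen, replace (r, μ) by (r+1, (r+1)(μ/r+1)). Round the new mass to an adjacent integer, independently and without bias.
- If the window is frozen, replace μ by μ+r.

Then append each buffer entry ⟨x, w⟩ as a cell with r = 1 and μ = w. Clear the buffer and the flags.

*Step 2 (duels).* While two adjacent cells have combined mass at most S/b, where S is the total mass of the cells newer than both, let them duel.

**Report.** At the end of a window, list the IDs in the ladder with estimates f̂ₓ = vₓ.

**Example.** Cells with (r, μ) = (1, 6) and (3, 12) have values 6 and 4. If they duel, the first survives with probability 1/3 and value 18. The second survives with probability 2/3 and value 6.

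## 4 APPLICATIONS

### 4.1 Finding Frequent Items

Treat each arrival as a window. By Theorem 5.3 and Chebyshev's inequality, an item with fₓ ≥ λ‖f‖₂/√k is listed with probability at least 1 − λ⁻².

To keep WavingSketch's layout, hash the items into l buckets and run a Ladder with k = 1 in each. An insertion touches one bucket of d = O(log² N) cells. Given the hash, f̂ₓ is unbiased, and its variance is at most the sum of f_y² over the other items in its bucket. This is the bound of [1, Theorem 5.2], now for the reported list. Averaging over the hash gives variance at most ‖f‖₂²/l.

Conversely, suppose l ≤ N^(1/3). Theorem 6.1 with k = l and L = 2l shows that d = Ω(log² N) is necessary, even if the signed counters are kept.

### 4.2 Finding Persistent Items

Use the given time windows. Theorems 5.2 and 5.3 then give unbiased persistence estimates with variance at most ‖f‖₂²/k, using O(k log² N) cells. No memory proportional to the number of distinct items in a window is needed.

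## 5 MATHEMATICAL ANALYSIS

We use two properties of a duel throughout. It preserves the conditional expectation of each mass. It also cannot increase the conditional expectation of a product of masses of distinct items, since that product becomes zero if it includes both participants.

### 5.1 Proof of Unbiasedness

**Lemma 5.1.** *Feed an empty buffer a fixed sequence of at most N arrivals with D distinct items. Let wₓ be the final mass of x, or 0 if x is not held. For distinct x and y in the sequence,*

$$\mathbb E w_x=1,\qquad \mathbb E[w_xw_y]\le1,\qquad \operatorname{Var}(w_x)\le 15(D-1)/b .$$

*The total mass is at most the number of arrivals.*

*Proof.* Each arrival raises the total mass by at most 1. The last arrival of x sets its mass to 1, and from then on that mass is a martingale. Hence E wₓ = 1.

At all times, E∏_{y∈J} w_y ≤ 1 for every set J. This follows by induction: duels do not increase the expectation, and overwriting y ∈ J turns the product into the product over J∖{y}.

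For the variance, consider each arrival i from the last arrival of x onward. Let Qᵢ be the elementary symmetric polynomial of degree b in the masses of the items other than x, after arrival i is processed. The martingale property and the product bound give $\mathbb E[w_xQ_i]\le\binom{D-1}{b}$.

If wₓ > 1, then at the last duel that x won, b other entries had mass at least wₓ/2. So whenever wₓ > 0, we have 0 ≤ (wₓ−1)^b ≤ 2^b ΣᵢQᵢ. Apply Jensen's inequality under the probability measure with density wₓ:

$$\operatorname{Var}(w_x)=\mathbb E[w_x(w_x-1)]\le\left(2^bN\binom{D-1}{b}\right)^{1/b}\le\frac{2e^2(D-1)}{b}.$$

The last step uses b ≥ ln N. ∎

Let ξ_{x,t} ≥ 0 be the increase of vₓ in Step 1 of window t. The state at the start of the window determines which arrivals reach the buffer. Conditional on that state, Lemma 5.1 and the independent rounding give

$$\mathbb E\,\xi_{x,t}=\mathbf 1[x\in A_t],\qquad \mathbb E[\xi_{x,t}\xi_{y,t}]\le\mathbf 1[x,y\in A_t]\quad(x\ne y).\tag{1}$$

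**Theorem 5.2.** *For every item x, f̂ₓ ≥ 0 and E f̂ₓ = fₓ.*

*Proof.* Values are nonnegative. By (1), Step 1 adds 1[x ∈ A_t] to E vₓ. Step 2 preserves E vₓ. ∎

### 5.2 Variance and Space Bound

**Theorem 5.3.** *The Ladder always holds O(k log² N) cells, each consisting of an ID and O(log N) bits. For every item x,*

$$\operatorname{Var}(\hat f_x)\le\frac1k\sum_{y\ne x}f_y^2 .$$

*Proof.* Every cell satisfies r² ≤ μ, that is, r ≤ v. This holds at creation and survives every operation, including rounding, because (r+1)² is an integer. The total mass never decreases. Let M be its final value.

**Space.** An unfrozen window multiplies each existing mass by at most 4 and appends mass at most N. All frozen windows together add at most N². Hence M ≤ 5N⁹.

Let Sᵢ be the mass of the i newest cells after Step 2. Then S₁ ≥ 1 and S_{i+2} > (1+1/b)Sᵢ. So there are O(b log N) cells, and the buffer adds O(b).

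**Mass added to other items.** Fix x with fₓ ≥ 1, and put Φ = Σ_{y≠x} f_y² and H = 1 + ln N. If Φ = 0 the estimate is exact, so assume Φ ≥ 1.

Let g_t be the mass that Step 1 of window t adds to items other than x. Given the state at the start of the window, an item y ∈ A_t gains expected mass at most 2v_y+1, because r ≤ v. Therefore

$$\mathbb E g_t\le\phi_t:=\sum_{y\in A_t\setminus\{x\}}\bigl(2f_y(t-1)+1\bigr),\qquad\sum_t\phi_t=\Phi.\tag{2}$$

The same calculation over all items gives E M ≤ N².

**Shares.** Let τ range over the windows containing x, and write ξ_τ = ξ_{x,τ}. Define a *share* z_τ that equals ξ_τ after Step 1 of window τ. In each later ladder duel involving x, multiply it by the same factor as vₓ. Each share is a martingale of mean 1, and vₓ is the sum of the shares.

For y ≠ x, we have E[z_τ v_y] ≤ f_y(t) at the end of each window t ≥ τ. This holds after Step 1 of window τ by (1). Duels cannot increase the expectation, and Step 1 of a later window t adds 1[y ∈ A_t] to it.

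From now on z_τ denotes the final share. The martingale property and the argument for (2) give

$$\mathbb E[z_\tau g_t]\le\phi_t\qquad(t>\tau).\tag{3}$$

**Variance identity.** Let v^t and r^t be the value and count of x's cell after Step 1 of window t. Let S^t be the mass of the newer cells at that moment. Terms involving these quantities are zero when x has no cell.

If z_τ > 0, the cell survives from window τ to the end. In that case

$$\hat f_x=v^\tau+\sum_{t>\tau}\xi_{x,t}+\Delta_\tau,$$

where Δ_τ is the value it gains in ladder duels from window τ onward. By (1),

$$\mathbb E[z_\tau v^\tau]=f_x(\tau)-1+\mathbb E\xi_\tau^2,\qquad \mathbb E[z_\tau\xi_{x,t}]=\mathbf 1[x\in A_t]\quad(t>\tau).$$

Since E f̂ₓ² = Σ_τ E[z_τ f̂ₓ], we obtain

$$\operatorname{Var}(\hat f_x)=\sum_\tau\operatorname{Var}(\xi_\tau)+\sum_\tau\mathbb E[z_\tau\Delta_\tau].\tag{4}$$

Just after the cell's last duel, its value is at most S/(br), where S is the newer mass at that moment. While the cell survives, duels never increase the newer mass, and r never decreases. Thus, when z_τ > 0,

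$$b\,\Delta_\tau\le \frac{S^\tau}{r^\tau}+\sum_{t>\tau}\frac{g_t}{r^t}.$$

Consequently,

$$b\sum_\tau\mathbb E[z_\tau\Delta_\tau]\le\sum_\tau\mathbb E\frac{\xi_\tau S^\tau}{r^\tau}+\sum_\tau\sum_{t>\tau}\mathbb E\frac{z_\tau g_t}{r^t}.\tag{5}$$

**Bounding the terms.** A *stay* is the set of windows in which one particular cell of x exists after Step 1. Let Γ be the sum of g_t over a stay. The mass newer than the cell never exceeds Γ. Stays are disjoint, so by (2) the expected sum of Γ over all stays is at most Φ. Also, Σ_τ(|A_τ|−1) ≤ Φ.

*(a) The first sum in (4).* The buffer contributes at most 15Φ/b by Lemma 5.1. A rounding that produces count r has conditional variance at most 1/(4r²), and these sum to less than 1 over a stay. Rounding is needed only after the cell has won a ladder duel, which forces Γ ≥ b. So rounding contributes at most Φ/b.

*(b) The first sum in (5), for unfrozen τ.* If the cell is created in window τ, then r^τ = 1 and S^τ ≤ Σ_{y≠x} ξ_{y,τ}. By (1), these terms total at most Φ.

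Otherwise, given the state at the start of the window, ξ_τ has mean 1 and is independent of S^τ. Within a stay, these windows have distinct counts r^τ ≥ 2, so Σ S^τ/r^τ ≤ (H−1)Γ. The two cases together contribute at most HΦ.

*(c) The second sum in (5), for unfrozen t.* All earlier windows are also unfrozen, so z_τ > 0 implies r^t ≥ fₓ(t) − fₓ(τ) + 1. By (3), the sum over τ is at most Hφ_t. The total is at most HΦ.

*(d) The frozen terms in (5).* These vanish unless M > N⁹. Over frozen windows, Σξ_τ ≤ N and Σg_t ≤ N². Moreover, S^τ ≤ M and Σ_τ z_τ ≤ M. So these terms total at most 2N² E[M·1{M > N⁹}].

Combining (a) to (d),

$$b\operatorname{Var}(\hat f_x)\le(2H+16)\Phi+2N^2\,\mathbb E\bigl[M\,\mathbf 1\{M>N^9\}\bigr].\tag{6}$$

We use (6) twice. First, E M ≤ N² and b ≥ 2H+17 give E f̂_y² ≤ 3N⁴ for every y. Since M ≤ Σ_y f_y f̂_y, Minkowski's inequality gives E M² ≤ 3N⁶. The last term of (6) is therefore at most 6/N ≤ Φ. Hence Var(f̂ₓ) ≤ (2H+17)Φ/b ≤ Φ/k. ∎

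## 6 LOWER BOUND

### 6.1 Model and Statement

An **(m, L)-list algorithm** works as follows.

- Every ID x has an independent uniform label h(x) ∈ {1,…,L}. There are more than N possible IDs.
- On each arrival, the algorithm sees the label and learns which recorded ID, if any, equals the arrival. It has no other access to IDs.
- It may then record the arrival and discard recorded IDs, keeping at most m.
- At the end, it assigns a real estimate to each recorded ID. All other estimates are 0.

Its other memory, its running time and its randomness are unlimited. USS and the Ladder have L = 1. WavingSketch's Heavy Part, with l buckets of d cells, has m = dl and L = 2l, where the label is the bucket together with the sign.

**Theorem 6.1.** *There is an absolute constant c > 0 with the following property. Fix γ ∈ (0,1), let N be sufficiently large, and let k ≥ 1 satisfy kL ≤ N^(1−γ). Suppose an (m, L)-list algorithm for frequencies satisfies*

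$$|\mathbb E\hat f_x-f_x|\le N^{\gamma/100},\qquad\operatorname{Var}(\hat f_x)\le\|f\|_2^2/k$$

*for every item and every stream of length at most N. Then m ≥ cγ²k ln² N.*

The theorem also applies to persistence, which contains frequency as a special case.

For unbiased algorithms with L = 1, the zero convention loses only a constant factor. Suppose unrecorded IDs receive a common estimate Z. Querying an absent ID shows that E Z = 0 and Var(Z) ≤ ‖f‖₂²/k. Subtracting Z from every estimate gives an unbiased list algorithm with variance at most 4‖f‖₂²/k.

For the proof, assume m ≤ k ln² N, since otherwise we are done. All inequalities below hold for large N.

### 6.2 The Hard Stream

Put

$$\beta=\lceil N^{\gamma/100}\rceil,\quad R=\beta^2,\quad T=\beta^3,\quad\nu=\lfloor N/(4T)\rfloor,\quad n_0=\lfloor\nu/T^4\rfloor,\quad\varepsilon=T^{-4}.$$

The stream has rounds 1,…,3T, some of them empty. Each item has a *pattern*, the set of rounds in which it arrives, once per round. Each round is independently and uniformly shuffled. Items come in *groups* that share a pattern.

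Let J = {T+1,…,2T} and B(u,r) = {u−r+1,…,u}. There are two kinds of groups.

**Background groups.** For each u ∈ J and 1 ≤ r ≤ 2R, there is a group of ⌈ν/r³⌉ items with pattern B(u,r).

**Probe groups.** For each 1 ≤ a ≤ T and each residue class modulo R+a, form the union of B(u,R) over all u ∈ J in that class. This *probe pattern* consists of runs of R rounds separated by gaps of a rounds. Each nonempty suffix of a probe pattern, including the whole pattern, gets a group of n₀ items.

There are at most 4T³ probe groups. Every pattern has size at most 2T, and every group has at least n₀ items. Summing over groups, the length is at most 4Tν ≤ N, and

$$\|f\|_2^2\le 2T\nu(1+\ln 2R)+16T\nu\le5T\nu\ln\beta .$$

Since (2T+β)² ≤ Tν/k, every item satisfies

$$\mathbb E\hat f_x^2\le V:=6T\nu\ln\beta/k.\tag{7}$$

Call h *balanced* if every group G has between (1−ε)|G|/L and (1+ε)|G|/L items of each label. Our parameters give

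$$\varepsilon^2n_0/L\ge N/(8T^{13}L)\ge kN^{\gamma/2}.$$

It follows that m ≤ εn₀/L. By the Chernoff and union bounds, it also follows that h is unbalanced with probability at most ε².

Let x be a uniform member of any group. Whatever the execution, x is recorded at the end with probability at most m/n₀. Since Vm/n₀ ≤ T⁶, Cauchy–Schwarz gives

$$\mathbb E|\hat f_x|\le T^3,\qquad\mathbb E\bigl[|\hat f_x|\,\mathbf 1\{h\text{ unbalanced}\}\bigr]\le\varepsilon T^3.\tag{8}$$

We write E_G[Zₓ] for E[Zₓ·1{h balanced}], with x uniform in G.

### 6.3 What Small Bias Forces

Let K_t be the set of IDs recorded after round t, with K₀ empty. Let Cₓ(t,t′) be the indicator that

$$x\notin K_{t-1}\quad\text{and}\quad x\in K_t\cap\dots\cap K_{t'}.$$

It is zero unless x arrives in round t. The first lemma says that the algorithm treats a newly recorded item almost independently of that item's past.

**Lemma 6.2.** *Suppose the patterns of groups G and G′ agree on rounds t,…,t′. Let Zₓ be Cₓ(t,t′). If t′ = 3T, Zₓ may instead be Cₓ(t,t′) times the positive part of f̂ₓ, or times its negative part. Then*

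$$|\mathbb E_GZ_x-\mathbb E_{G'}Z_x|\le4\varepsilon\,\mathbb E_GZ_x .$$

*Proof.* Condition on a balanced h, the algorithm's coins, and the orders of the rounds before t. Take x, y ∈ (G ∪ G′)∖K_{t−1} with the same label i.

Exchanging x and y in rounds t,…,t′ preserves the distribution of those rounds. It changes nothing that the algorithm observes, so it exchanges Zₓ and Z_y. All such items therefore have a common conditional expectation ζᵢ ≥ 0. Items in K_{t−1} have Zₓ = 0.

In either group, the fraction of items that have label i and lie outside K_{t−1} is between (1−2ε)/L and (1+ε)/L. So the two group averages are within a factor (1+ε)/(1−2ε) ≤ 1+4ε of each other. Averaging over the conditioning finishes the proof. ∎

For a group G, define y_G(t) = E_G[f̂ₓ Cₓ(t,3T)]. This is the part of the mean contributed by cells that start in round t and last to the end.

**Lemma 6.3.** *If G has a probe pattern containing the run B(u,R), then*

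$$\sum_{r=1}^R\frac{y_G(u-r+1)}{r+\beta}\ge\frac{\ln\beta}{2}.$$

*Proof.* Let P be the pattern. We first show that, for every round s,

$$\Bigl|\sum_{t\ge s}y_G(t)-\bigl|P\cap[s,3T]\bigr|\Bigr|\le2\beta.\tag{9}$$

If P ∩ [s,3T] is empty, both terms are zero. Otherwise let G′ be a group with this suffix as its pattern.

Unlisted items have estimate zero, so Σ_{t≥s} y_{G′}(t) = E_{G′} f̂ₓ. By the bias assumption and (8), this is within β + εT³ of |P ∩ [s,3T]|.

Now apply Lemma 6.2 to the positive and negative parts, for each t ≥ s. The indicators Cₓ(t,3T) are disjoint, so (8) gives

$$\sum_{t\ge s}|y_G(t)-y_{G'}(t)|\le4\varepsilon T^3.$$

Since 5εT³ ≤ β, this proves (9).

Subtracting two instances of (9) gives Σ_{r≤j} y_G(u−r+1) ≥ j − 4β for every j ≤ R. The weights 1/(r+β) are positive and decreasing. Summation by parts therefore bounds the sum in the lemma from below by

$$\sum_{r=1}^R\frac1{r+\beta}-\frac{4\beta}{1+\beta}\ge\ln\beta-4\ge\frac{\ln\beta}{2}.\qquad∎$$

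### 6.4 Counting the Cells

*Proof of Theorem 6.1.* Fix a gap length a ≤ T. For u ∈ J, let G be the group whose probe pattern is defined by a and the residue of u. For 1 ≤ r ≤ R, put

$$\pi_{a,u,r}=\mathbb E_G\,C_x(u-r+1,\,u+a),\qquad q_{a,u,r}=\mathbb E_G\bigl[\hat f_x^2\,C_x(u-r+1,\,3T)\bigr].$$

**Probes must be held across gaps.** A cell that lasts to the end also lasts to round u+a. By Cauchy–Schwarz,

$$y_G(u-r+1)\le\sqrt{\pi_{a,u,r}\,q_{a,u,r}}.$$

Within one residue class, different pairs (u,r) give different starting rounds. There are R+a classes, so (7) gives Σ_{u,r} q_{a,u,r} ≤ (R+a)V. Sum Lemma 6.3 over u ∈ J and apply Cauchy–Schwarz again:

$$\Bigl(\frac{T\ln\beta}{2}\Bigr)^2\le(R+a)\,V\sum_{u,r}\frac{\pi_{a,u,r}}{r^2}.\tag{10}$$

**Background items are then held too.** On rounds u−r+1,…,u+a, the probe pattern agrees with every background pattern B(u,r′) with r′ ≥ r. The groups with r ≤ r′ < 2r contain at least ν/(8r²) items.

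By Lemma 6.2, the expected number of background items x with last round u and Cₓ(u−r+1, u+a) = 1 is therefore at least νπ_{a,u,r}/(16r²).

Each such item gives a pair (x, u+a) with x ∈ K_{u+a}. The pair determines (a,u,r): u is the last round of x, and u−r+1 is the round in which its current run of membership in the sets K_t began. There are at most 3Tm pairs (x,t) with x ∈ K_t. Hence

$$3Tm\ge\frac{\nu}{16}\sum_{a,u,r}\frac{\pi_{a,u,r}}{r^2}.\tag{11}$$

Finally, Σ_{a=1}^T 1/(R+a) ≥ ln β. Substituting (10) and the value of V into (11) gives

$$m\ge\frac{\nu T\ln^3\beta}{192\,V}=\frac{k\ln^2\beta}{1152}.$$

Since ln β ≥ (γ/100) ln N, the theorem follows. ∎

## 7 CONCLUSION

WavingSketch's unbiasedness and variance guarantees can be moved from its signed counters to its reported list, and extended to persistence without a Bloom filter, using O(k log² N) cells. For list algorithms with equality tests and short hashes, this number is optimal up to a constant factor. Our proof does not settle the bit complexity of unbiased persistence estimation with unrestricted hashing.
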